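# Information Bounds and Optimal Subsampling for Softmax Regression with Many Categories and Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Yao and Wang (2019) derived optimal subsampling probabilities for softmax regression with fixed numbers of categories and covariates, assuming a nonsingular information matrix. We bound the conditioning of that matrix for any number $K+1$ of categories and any dimension $d$. For normal covariates and signal strength $B$, the Fisher information is within a factor $(1+2B)(5+6B^2)$ of an explicit form that is diagonal apart from the identifiability constraint. The factor does not depend on $K$, $d$ or the imbalance of the categories, and its order $B^3$ is sharp. For all log-concave covariates, the same holds up to logarithmic factors. We give two consequences for such covariates. First, under a correct model, the unweighted bias-corrected Poisson subsample estimator exists and follows its linear approximation, on average over the categories, once the uniform part of the subsample gives every category about $(1+B)^3d$ observations, up to logarithms. Second, when the full data meet this size condition, the A-optimal probabilities can be approximated in time $(1+B)^{3/2}NKd$, up to logarithms, instead of $NK^2d^2$.

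**Keywords** Fisher information · Log-concavity · Many categories · Softmax regression · Subsampling

## 1 Introduction

Softmax regression is most expensive when it has many categories. With $K+1$ categories and $d$ covariates there are about $Kd$ parameters, and even storing the information matrix may be impractical. Yet its inverse determines the variance of a subsample estimator, the A-optimal subsampling probabilities, and the subsample size at which asymptotic formulas apply. A theory for large $K$ therefore needs a quantitative lower bound on the information.

Wang et al (2018) introduced A- and L-optimal subsampling for logistic regression. Yao and Wang (2019) treated softmax regression, where the A-optimal probabilities cost $O(NK^2d^2)$ operations for $N$ observations, and asked whether an unweighted estimator with a bias correction could be used. Such estimators were developed by Fithian and Hastie (2014) and Wang (2019) for binary responses, and by Han et al (2020) and Wang and Kim (2022) more generally. Yao et al (2023) studied Poisson subsampling. The limit theorems in these papers keep the number of categories fixed.

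For binary responses and normal covariates, the role of the signal strength $B$ is well understood (Ostrovskii and Bach, 2021; Hsu and Mazumdar, 2024; Chardon et al, 2024). The information reduces to one-dimensional integrals, and its smallest eigenvalue is of order $B^{-3}$. There is no such reduction for many categories, and bounding the curvature by the smallest conditional probability loses a factor exponential in $B$. Multinomial analyses typically bound these probabilities below (Abramovich et al, 2021) or fix $K$ (Tan and Bellec, 2023; Asgari et al, 2025; Chen et al, 2026). The closest polynomial bounds that we know come from entropic optimal transport (Delalande, 2022; Chizat et al, 2024). In regression terms, they concern the intercepts alone and involve the diameter of the covariate support.

This paper proves a polynomial bound for the whole information matrix under log-concave covariates. For normal covariates, the worst case over all $K$, $d$ and category proportions has the same order as the binary case. We then derive a finite-sample theory of subsampling, and compute nearly optimal probabilities in time nearly linear in $K$. Section 2 gives the model and results, Section 3 gives examples, and Section 4 summarizes. All proofs of theorems are in the appendix.

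## 2 Model setup and optimal subsampling

Let $y\in\{0,\dots,K\}$ and $\mathbf x\in\mathbb R^d$, with $K,d\ge1$, satisfy

$$
\mathbb P(y=k\mid\mathbf x)=p_k(\mathbf x,\boldsymbol\theta)=\frac{e^{\alpha_k+\boldsymbol\beta_k^{\mathrm T}\mathbf x}}{\sum_{l=0}^K e^{\alpha_l+\boldsymbol\beta_l^{\mathrm T}\mathbf x}}. \tag{1}
$$

We regard $\boldsymbol\theta$, and any perturbation $\mathbf u=(u_0,\dots,u_K)$ of it, as a list of affine functions. Two lists are identified if they differ by a common affine function. The parameter space then has dimension $r=K(d+1)$, and setting $u_0=0$ gives the usual baseline coordinates. We write $\mathbf v_k$ for the slope of $u_k$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Assumption 1** *The covariate has a log-concave density, mean zero and identity covariance matrix.*

The mean and covariance conditions are normalizations, since (1) is affine invariant. The *signal strength* $B$ is the radius of the smallest ball containing $\boldsymbol\beta_0,\dots,\boldsymbol\beta_K$. The intercepts are unrestricted. Put

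$$
\rho_k=\mathbb P(y=k),\qquad \rho_*=\min_k\rho_k,\qquad \boldsymbol\mu_k=\mathbb E(\mathbf x\mid y=k).
$$

The score is the linear functional $\mathbf g(\mathbf u)=\sum_k s_ku_k(\mathbf x)$, where $s_k=I(y=k)-p_k$. The Fisher information is the quadratic form

$$
\mathbf M(\mathbf u)=\mathbb E\,\mathbb V\{u_y(\mathbf x)\mid\mathbf x\}=\frac12\sum_{j,k}\mathbb E\{p_jp_k(u_j-u_k)^2\}.
$$

We compare it with

$$
\mathbf D(\mathbf u)=\min_{\bar u\text{ affine}}\sum_k\rho_k\|u_k-\bar u\|_k^2,\qquad \|u\|_k^2=u(\boldsymbol\mu_k)^2+\|\nabla u\|^2 .
$$

This is the squared coefficient error weighted by the category proportions, with each intercept measured at the mean of its own category. We use the same symbol for a quadratic form, its bilinear form and its matrix.

**Theorem 1** *If $\mathbf x\sim\mathbb N(\mathbf 0,\mathbf I)$, then for all $K$, $d$ and $\boldsymbol\theta$,*

$$
\frac{\mathbf D}{(1+2B)(5+6B^2)}\le\mathbf M\le\mathbf D. \tag{2}
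$$

*Remark 1* Take any $j\ne k$ and any unit vector $\mathbf e$. By (2), the asymptotic variance of the full data maximum likelihood estimator (MLE) of $\mathbf e^{\mathrm T}(\boldsymbol\beta_j-\boldsymbol\beta_k)$ lies between $(N\rho_j)^{-1}+(N\rho_k)^{-1}$ and $(1+2B)(5+6B^2)$ times that value. This holds even if the two categories are almost never confused with each other.

The finite-sample theory needs a version of (2) that also controls large perturbations. For $0<t\le\infty$, let $\psi_t(s)$ be Huber's function, equal to $s^2$ for $|s|\le t$ and to $2t|s|-t^2$ otherwise. Define

$$
\mathbf M_t(\mathbf u)=\frac12\sum_{j,k}\mathbb E\{p_jp_k\psi_t(u_j-u_k)\},\qquad
\mathbf D_t(\mathbf u)=\min_{\bar u\text{ affine}}\sum_k\rho_k\psi_t(\|u_k-\bar u\|_k).
$$

Thus $\mathbf M_\infty=\mathbf M$ and $\mathbf D_\infty=\mathbf D$. Set

$$
\Lambda=\begin{cases}(1+B)^3&\text{for normal covariates},\\ (1+B)^3\log^5\{ed(1+B)/\rho_*\}&\text{otherwise.}\end{cases}
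$$

**Theorem 2** *Under Assumption 1, for all $K$, $d$, $\boldsymbol\theta$, $\mathbf u$ and $0<t\le\infty$,*

$$
\mathbf D_t(\mathbf u)\le C\Lambda\,\mathbf M_t(\mathbf u),\qquad \mathbf M(\mathbf u)\le C\log^2(e/\rho_*)\,\mathbf D(\mathbf u).
$$

We now turn to subsampling.

**Assumption 2** *The full data are $N\ge3$ independent observations from (1). Observation $i$ is retained independently with probability $a_{y_i}(\mathbf x_i)$, where the $a_k$ are fixed functions with $n/N\le a_k\le1$ for some $n>0$.*

The $a_k$ may be computed from an independent pilot sample. The number $n$ is the expected size of the uniform part of the subsample. Let $\mathcal S$ be the retained set and $p_k^a=a_kp_k/\sum_la_lp_l$. The unweighted bias-corrected estimator $\hat{\boldsymbol\theta}$ (Han et al, 2020; Wang and Kim, 2022) maximizes

$$
\ell(\boldsymbol\theta')=\sum_{i\in\mathcal S}\log p^a_{y_i}(\mathbf x_i,\boldsymbol\theta')
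$$

without constraints. Taking $a_k=1$ and $n=N$ gives the full data MLE.

Let $\mathbf J=-\nabla^2\ell(\boldsymbol\theta)$ and, when $\mathbf J$ is nonsingular, $\boldsymbol\xi=\mathbf J^{-1}\nabla\ell(\boldsymbol\theta)$. Given $\mathcal S$ and the covariates, $\boldsymbol\xi$ has mean zero and covariance $\mathbf J^{-1}$. Also $\mathbb E\mathbf J=N\mathbf M^a$, where

$$
\mathbf M^a(\mathbf u)=\mathbb E\min_{z\in\mathbb R}\sum_ka_kp_k(u_k-z)^2\ \ge\ \frac nN\,\mathbf M(\mathbf u).
$$

**Theorem 3** *Under Assumptions 1 and 2, let $0<\epsilon<1$ and suppose that*

$$
\eta:=\left\{\frac{\Lambda\,(d+\log^2N)\log N}{n\rho_*}\right\}^{1/2}\le c\,\epsilon. \tag{3}
$$

*With probability at least $1-\epsilon$, the estimator $\hat{\boldsymbol\theta}$ exists and is unique, $(1-C\eta)N\mathbf M^a\le\mathbf J\le(1+C\eta)N\mathbf M^a$, and*

$$
\mathbf D_1(\hat{\boldsymbol\theta}-\boldsymbol\theta)\le\frac C\epsilon\,\frac{\Lambda r}{n},\qquad
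\mathbf D_1(\hat{\boldsymbol\theta}-\boldsymbol\theta-\boldsymbol\xi)\le\frac{C\eta}{\epsilon^2}\,\frac{\Lambda r}{n}. \tag{4}
$$

*On the same event, $|2\{\ell(\hat{\boldsymbol\theta})-\ell(\boldsymbol\theta)\}-\mathbf J(\boldsymbol\xi)|\le C\eta\,\mathbf J(\boldsymbol\xi)$.*

*Remark 2* For categories of comparable size, (3) asks for $n$ of order $(1+B)^3Kd$, up to logarithms, which is linear in the number of parameters. The usual quadratic approximation on a confidence ellipsoid does not reach this range. The ellipsoid allows one category to carry the entire error, and that error is small only when $n\gg K^2d$.

Next we consider the choice of probabilities. For probabilities proportional to $b(\mathbf x,y)>0$, the population version of the covariance matrix in Theorem 1 of Yao and Wang (2019) is

$$
\mathbf V_b=(\mathbb Eb)\,\mathbf M^{-1}\mathbb E(\mathbf g\mathbf g^{\mathrm T}/b)\,\mathbf M^{-1}.
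$$

The choice $a_k(\mathbf x)=\min[1,(n/N)\{1+b(\mathbf x,k)/\mathbb Eb\}]$ satisfies Assumption 2 and has expected size at most $2n$. The Cauchy–Schwarz inequality gives $(\mathbf M^a)^{-1}\le\mathbf M^{-1}\mathbb E(\mathbf g\mathbf g^{\mathrm T}/a_y)\mathbf M^{-1}$ (see Wang and Kim, 2022). Hence, on the event of Theorem 3,

$$
\mathbf J^{-1}\le(1+C\eta)\,(\mathbf M^{-1}/N+\mathbf V_b/n).
$$

So $\mathbf V_b$ still controls the leading error when $K$ and $d$ grow.

The A-optimal probabilities of Yao and Wang are proportional to $\|\mathbf M_N^{-1}\mathbf g_i\|$ in baseline coordinates, where $\mathbf M_N$ is the average observed information of the full data. Algorithm 1 approximates them without forming $\mathbf M_N$. It combines random projection with iterative solution, as Spielman and Srivastava (2011) did for graphs. Theorem 2 bounds the number of iterations.

> **Algorithm 1** Approximate A-optimal probabilities at a pilot value $\boldsymbol\theta$
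>
> (1) Compute $\hat\rho_k=N^{-1}\sum_ip_k(\mathbf x_i,\boldsymbol\theta)$. Draw $m=\lceil C\epsilon^{-2}\log N\rceil$ independent vectors $\mathbf z_l$ uniformly from $\{-1,1\}^r$.
>
> (2) Solve $\mathbf M_N\mathbf w_l=\mathbf z_l$ by conjugate gradients, to relative error $(\epsilon/N)^C$ in the $\mathbf M_N$-norm. To precondition a residual, append a block $0$ that makes its blocks sum to zero, divide block $k$ by $\hat\rho_k$, and subtract block $0$ from all blocks.
>
> (3) Return $\pi_i$ proportional to $\hat b_i=\{m^{-1}\sum_l(\mathbf g_i^{\mathrm T}\mathbf w_l)^2\}^{1/2}$.

**Theorem 4** *Suppose that Assumption 1 holds.*

*(a) Fix $\boldsymbol\theta$, evaluate all quantities at $\boldsymbol\theta$, and let $0<\epsilon<1$. Suppose the $N\ge3$ covariates are independent and $N\rho_*\ge C\Lambda(d+\log^2N)\log N$. The responses may be arbitrary. With probability at least $1-1/N$, every $\hat b_i$ is within a factor $1\pm\epsilon$ of $\|\mathbf M_N^{-1}\mathbf g_i\|$, and Algorithm 1 uses $O\{\epsilon^{-2}\Lambda^{1/2}NKd\log^5(N/\epsilon)\}$ operations.*

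*(b) Define*

$$
b^\circ(\mathbf x,y)=\Big\{\sum_{k=0}^K s_k^2\,(1+\|\mathbf x-\boldsymbol\mu_k\|^2)/\rho_k\Big\}^{1/2}.
$$

*Let $\chi=(1+2B)(5+6B^2)$ for normal covariates and $\chi=C\Lambda\log^2(e/\rho_*)$ otherwise. Then*

$$
\mathrm{tr}(\mathbf D\mathbf V_{b^\circ})\le\chi\min_b\mathrm{tr}(\mathbf D\mathbf V_b),\qquad
\mathrm{tr}(\mathbf M\mathbf V_{b^\circ})\le\chi^{1/2}\min_b\mathrm{tr}(\mathbf M\mathbf V_b).
$$

The two criteria in (b) measure weighted coefficient error and prediction error. Given the $\rho_k$ and $\boldsymbol\mu_k$, evaluating $b^\circ$ costs $O(Kd)$ operations per observation and requires no linear system.

## 3 Examples

The following exact calculations examine the sharpness of the results.

**Case 1.** *The exponent 3 is sharp for every $K$ and $d$.* Let $\mathbf x$ be normal. Split the categories into two nonempty groups with slopes $\pm B\mathbf e_1$, and let each intercept be minus the logarithm of its group's size. Each group has probability $1/2$. Take $u_k=\pm x_1$ according to the group. Then $\mathbf D(\mathbf u)\ge1$, whereas

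$$
\mathbf M(\mathbf u)=\mathbb E\frac{x_1^2}{\cosh^2(Bx_1)}\le\frac{\pi^2}{6\sqrt{2\pi}}\,B^{-3}<B^{-3}.
$$

**Case 2.** *Light tails cannot replace log-concavity.* In Case 1, let the coordinates of $\mathbf x$ be independent random signs. Again $\mathbf D(\mathbf u)\ge1$, but now $\mathbf M(\mathbf u)=\cosh^{-2}B\le4e^{-2B}$.

**Case 3.** *The division by $\rho_k$ in $b^\circ$ matters.* Let $B=0$, so that $\mathbf M=\mathbf D$. Then $b^\circ=(\rho_y^{-1}-1)^{1/2}X$ is exactly optimal, where $X=(1+\|\mathbf x\|^2)^{1/2}$. As $\rho_0,\rho_1\to1/2$, its criterion value tends to $(\mathbb EX)^2$. The L-optimal rule of Yao and Wang has $b=(\sum_{k\ge1}s_k^2)^{1/2}X$, which eventually lies in $[X/3,\sqrt2X]$. Since $\mathbb E(\rho_y^{-1}-1)=K$, its criterion value is at least $K(\mathbb EX)^2/5$.

## 4 Summary and future work

For normal covariates, the information of softmax regression is within a factor of order $(1+B)^3$ of an explicit form, whatever the number of categories, the dimension and the imbalance. For log-concave covariates, only logarithmic factors are added. This yields a finite-sample expansion of the unweighted subsample estimator and fast approximations to optimal probabilities.

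Several questions remain. 1) The bounds (4) average over categories and count large errors linearly. We have not proved a finite-sample bound for the worst category at the same sample size. 2) Theorem 3 needs a correct model and a uniform component in the sampling probabilities, and it does not cover the inverse probability weighted estimator. 3) We do not know which logarithmic factors are necessary.

## Appendix: Proofs

We use the following published facts.

* **(F1)** Linear images of log-concave distributions are log-concave. A log-concave real variable $X$ with standard deviation $s$ has density at most $1/s$, and $\mathbb P(|X-\mathbb EX|\ge ts)\le e^{1-t}$ (Lovász and Vempala, 2007).
* **(F2)** Let $C_P$ be the best constant in $\mathbb Vf(\mathbf x)\le C_P\mathbb E\|\nabla f\|^2$. Under Assumption 1, $1\le C_P\le C\log(2d)$ (Klartag, 2023), and $C_P=1$ in the normal case. An $L$-Lipschitz function exceeds its median by at least $t$ with probability at most $C\exp\{-ct/(L\sqrt{C_P})\}$ (Gromov and Milman, 1983).
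* **(F3)** Under Assumption 1, $\mathbb P(\|\mathbf x\|\ge t)\le e^{-ct}$ for $t\ge C\sqrt d$ (Paouris, 2006).

Shift the slopes so that $\|\boldsymbol\beta_k\|\le B$, and put $\kappa=1+2B\sqrt{C_P}$. Let $\Phi(\mathbf x)$ be the logarithm of the denominator in (1). Then

$$
\nabla\Phi=\mathbb E(\boldsymbol\beta_y\mid\mathbf x),\qquad \|\nabla\Phi\|\le B,\qquad \mathbf 0\le\nabla^2\Phi=\mathbb V(\boldsymbol\beta_y\mid\mathbf x)\le B^2\mathbf I.
$$

Let $w_{jk}=\mathbb E(p_jp_k)$, and let $\nu_{jk}$ have density $p_jp_k/w_{jk}$ with respect to the law of $\mathbf x$. It is log-concave because each $\log p_k$ is concave.

The first lemma is the key step. Its proof uses the dual $L^2$ method, as in Cordero-Erausquin et al (2004). An integration by parts replaces the pointwise bound $B^2$ on $\nabla^2\Phi$ by a bound of order $B$.

**Lemma 1** *Let $f_k$ be $L_k$-Lipschitz and $\mathbf M(f)=\mathbb E\,\mathbb V\{f_y(\mathbf x)\mid\mathbf x\}$. Under Assumption 1,*

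$$
\mathbb Vf_y(\mathbf x)\le2\kappa\,\mathbf M(f)+2C_P\sum_k\rho_kL_k^2. \tag{5}
$$

*If the $f_k$ are constants, then*

$$
\sum_{j,k}\rho_j\rho_k(f_j-f_k)^2\le\kappa\sum_{j,k}w_{jk}(f_j-f_k)^2. \tag{6}
$$

*Proof* Adding independent $\mathbb N(\mathbf 0,s\mathbf I)$ noise to $\mathbf x$ preserves log-concavity and increases $C_P$ by at most $s$. All expectations in the lemma converge as $s\to0$. We may therefore assume a density $e^{-V}$ with $V$ smooth and convex on $\mathbb R^d$. The covariance normalization is not used below.

Let $\mathcal L=\Delta-\nabla V^{\mathrm T}\nabla$. The functions $\mathcal L\varphi$, with $\varphi$ smooth and compactly supported, are dense among the centered functions in $L^2$. Indeed, a function $F$ orthogonal to all of them is smooth with $\mathcal LF=0$. Then $\mathbb E\|\nabla(\varphi F)\|^2=\mathbb E(F^2\|\nabla\varphi\|^2)$, and cutoffs $\varphi\uparrow1$ with uniformly vanishing gradients show that $F$ is constant.

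Take such a $\varphi$ with $\mathbb E(\mathcal L\varphi)^2=1$. Bochner's identity reads

$$
\mathbb E(\mathcal L\varphi)^2=\mathbb E\|\nabla^2\varphi\|_{\mathrm F}^2+\mathbb E(\nabla\varphi^{\mathrm T}\nabla^2V\nabla\varphi),
$$

so $\mathbb E\|\nabla^2\varphi\|_{\mathrm F}^2\le1$. Also $\mathbb E\|\nabla\varphi\|^2=-\mathbb E(\varphi\mathcal L\varphi)\le(\mathbb V\varphi)^{1/2}$, so $\mathbb E\|\nabla\varphi\|^2\le C_P$. Applying $\mathbb E(\nabla G^{\mathrm T}\nabla\varphi)=-\mathbb E(G\mathcal L\varphi)$ to $G=\nabla\Phi^{\mathrm T}\nabla\varphi$ gives

$$
\mathbb E(\nabla\varphi^{\mathrm T}\nabla^2\Phi\nabla\varphi)=-\mathbb E(\nabla\Phi^{\mathrm T}\nabla\varphi\,\mathcal L\varphi)-\mathbb E(\nabla\Phi^{\mathrm T}\nabla^2\varphi\nabla\varphi)\le2B\sqrt{C_P}=\kappa-1.
$$

Now let $F=\sum_kp_kf_k$, for which $\nabla F=\mathrm{Cov}(f_y,\boldsymbol\beta_y\mid\mathbf x)+\sum_kp_k\nabla f_k$. The Cauchy–Schwarz inequality, applied first given $\mathbf x$, yields

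$$
-\mathbb E(F\mathcal L\varphi)=\mathbb E(\nabla F^{\mathrm T}\nabla\varphi)\le\{(\kappa-1)\mathbf M(f)\}^{1/2}+\Big(C_P\sum_k\rho_kL_k^2\Big)^{1/2}.
$$

By density, the right side bounds $(\mathbb VF)^{1/2}$. Both claims follow from $\mathbb Vf_y(\mathbf x)=\mathbf M(f)+\mathbb VF$. $\square$

*Proof* (**Theorem 1**) Given $y=k$, the negative log-density of $\mathbf x$ has Hessian $\mathbf I+\nabla^2\Phi\ge\mathbf I$. Its covariance matrix is therefore at most $\mathbf I$ (Brascamp and Lieb, 1976). For every affine $\bar u$,

$$
\mathbf M(\mathbf u)\le\mathbb E(u_y-\bar u)^2\le\sum_k\rho_k\|u_k-\bar u\|_k^2, \tag{7}
$$

which is the upper bound.

The negative log-density $H$ of $\nu_{jk}$ has Hessian $\mathbf I+2\nabla^2\Phi\le(1+2B^2)\mathbf I$. For a unit vector $\mathbf e$, integration by parts under $\nu_{jk}$ gives $\mathrm{Cov}(\mathbf e^{\mathrm T}\mathbf x,\partial_{\mathbf e}H)=1$ and $\mathbb E(\partial_{\mathbf e}H)^2=\mathbb E\partial_{\mathbf e}^2H\le1+2B^2$. Hence

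$$
\mathbb V_{\nu_{jk}}(\mathbf e^{\mathrm T}\mathbf x)\ge(1+2B^2)^{-1}. \tag{8}
$$

Choose the representative of $\mathbf u$ with $\sum_k\rho_k\mathbf v_k=\mathbf 0$ and $\mathbb Eu_y(\mathbf x)=0$. Applying (6) to each coordinate of the slopes, and then (8), gives

$$
\sum_k\rho_k\|\mathbf v_k\|^2\le\frac\kappa2\sum_{j,k}w_{jk}\|\mathbf v_j-\mathbf v_k\|^2\le\kappa(1+2B^2)\mathbf M(\mathbf u).
$$

By Jensen's inequality and (5),

$$
\sum_k\rho_ku_k(\boldsymbol\mu_k)^2\le\mathbb Vu_y(\mathbf x)\le2\kappa\mathbf M(\mathbf u)+2\sum_k\rho_k\|\mathbf v_k\|^2.
$$

Together these give $\mathbf D(\mathbf u)\le\kappa(5+6B^2)\mathbf M(\mathbf u)$, with $\kappa=1+2B$. $\square$

*Proof* (**Theorem 2**) The function $\psi_t$ is convex and $2t$-Lipschitz, and it increases with $t$. It satisfies $\psi_{t\omega}(s)=\omega^2\psi_t(s/\omega)$, and $\psi_t(\lambda s)\le\lambda^2\psi_t(s)$ for $\lambda\ge1$. Since $\sqrt{\psi_t}$ is concave on $[0,\infty)$, we have $\psi_t(s+s')\le2\psi_t(s)+2\psi_t(s')$. Moreover, $\Psi_t(s)=\mathrm{sign}(s)\sqrt{\psi_t(s)}$ is 1-Lipschitz and

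$$
\{\Psi_t(s)-\Psi_t(s')\}^2\le4\psi_t(s-s'). \tag{9}
$$

We also use that $\mathbb EX^2\le2\mathbb VX$ whenever $X$ has median zero.

*Step 1: covariance bounds.* Call $(j,k)$ *strong* if $w_{jk}\ge\rho_j\rho_k/(2\kappa)$. We claim that there are $\sigma\ge1$ and $\omega\ge\kappa\sigma$, with $C_P\kappa\omega^2\le C\Lambda$, such that

$$
\mathbb V(\mathbf x\mid y=k)\le\sigma^2\mathbf I\ \text{ for all }k,\qquad \mathbb V_{\nu_{jk}}(\mathbf x)\ge\omega^{-2}\mathbf I\ \text{ for strong }(j,k). \tag{10}
$$

In the normal case, the preceding proof allows $\sigma=1$ and $\omega=\kappa$.

In general, the law of $\mathbf x$ given $y=k$ is at most $1/\rho_k$ times its marginal law. Integrating the tail bound in (F1) gives, for unit $\mathbf e$,

$$
\mathbb E\{(\mathbf e^{\mathrm T}\mathbf x)^2\mid y=k\}\le C\log^2(e/\rho_k). \tag{11}
$$

So we can take $\sigma=C\log(e/\rho_*)$. The argument in (7) then proves the second assertion of the theorem.

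Next write $w=w_{jk}$. The function $\log(p_jp_k)$ is $4B$-Lipschitz. It is at least $\log(w/2)$ with probability at least $w/2$, because $p_jp_k\le1$. By (F2), its median is at least $\log w-C\kappa\log(e/w)$. Thus $p_jp_k/w\ge\exp\{-C\kappa\log(e/w)\}$ on a set of probability at least $1/2$.

Let $m$ and $s$ be the mean and standard deviation of $\mathbf e^{\mathrm T}\mathbf x$ under $\nu_{jk}$. By (F1), the slab $|\mathbf e^{\mathrm T}\mathbf x-m|<1/8$ has marginal probability at most $1/4$. Using (F1) also for $\nu_{jk}$,

$$
\tfrac14e^{-C\kappa\log(e/w)}\le\nu_{jk}(|\mathbf e^{\mathrm T}\mathbf x-m|\ge1/8)\le e^{1-1/(8s)}.
$$

Hence $1/s\le C\kappa\log(e/w)$, and (10) holds with $\omega=C\kappa\log(e\kappa/\rho_*)$. The bound $C_P\kappa\omega^2\le C\Lambda$ follows from (F2).

*Step 2: slopes.* Pairs that are not strong contribute to the right side of (6) at most half of its left side. So (6) holds with $2\kappa$ in place of $\kappa$ and only strong pairs on the right.

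Let $z_0,\dots,z_K$ be numbers with median $z^*$ and mean $\bar z$ under the weights $\rho_k$. Apply this form of (6) to $f_k=\Psi_{t\omega}(z_k-z^*)$. By convexity and (9),

$$
\sum_k\rho_k\psi_{t\omega}(z_k-\bar z)\le4\sum_k\rho_k\psi_{t\omega}(z_k-z^*)\le C\kappa\sum_{\text{strong}}w_{jk}\psi_{t\omega}(z_j-z_k).
$$

Normalize $\mathbf u$ so that $\sum_k\rho_k\mathbf v_k=\mathbf 0$. Take $z_k=\mathbf z^{\mathrm T}\mathbf v_k$ and average over a standard normal vector $\mathbf z$. Since $\mathbb E\psi_{t\omega}(\mathbf z^{\mathrm T}\mathbf v)$ is within constant factors of $\psi_{t\omega}(\|\mathbf v\|)$,

$$
G:=\sum_k\rho_k\psi_{t\omega}(\|\mathbf v_k\|)\le C\kappa\sum_{\text{strong}}w_{jk}\psi_{t\omega}(\|\mathbf v_j-\mathbf v_k\|).
$$

For a strong pair, (10) and (F1) show that $|u_j-u_k|\ge\|\mathbf v_j-\mathbf v_k\|/(4\omega)$ with $\nu_{jk}$-probability at least $1/2$. Therefore $\psi_{t\omega}(\|\mathbf v_j-\mathbf v_k\|)\le32\omega^2\,\mathbb E_{\nu_{jk}}\psi_t(u_j-u_k)$, and

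$$
G\le C\kappa\omega^2\,\mathbf M_t(\mathbf u). \tag{12}
$$

*Step 3: intercepts.* Let $\tilde u_k=u_k$ if $\|\mathbf v_k\|\le t\omega$, and let $\tilde u_k$ be the constant $u_k(\boldsymbol\mu_k)$ otherwise. By (10),

$$
\mathbb E\psi_t(\tilde u_y-u_y)\le\sum_{\|\mathbf v_k\|>t\omega}2\rho_kt\sigma\|\mathbf v_k\|\le2\sigma G/\omega\le2G/\kappa.
$$

Hence $\mathbf M_t(\tilde{\mathbf u})\le C\{\mathbf M_t(\mathbf u)+G/\kappa\}$.

Let $z^*$ be a median of $\tilde u_y(\mathbf x)$, and put $f_k=\Psi_t(\tilde u_k-z^*)$. These functions satisfy $\mathbf M(f)\le4\mathbf M_t(\tilde{\mathbf u})$ and $\sum_k\rho_kL_k^2\le G$. Jensen's inequality and (5) give

$$
\sum_k\rho_k\psi_t\{u_k(\boldsymbol\mu_k)-z^*\}\le\mathbb Ef_y^2\le2\mathbb Vf_y\le C\{\kappa\mathbf M_t(\mathbf u)+C_PG\}.
$$

With (12) and $\psi_t\le\psi_{t\omega}$, this gives $\mathbf D_t(\mathbf u)\le CC_P\kappa\omega^2\mathbf M_t(\mathbf u)\le C\Lambda\mathbf M_t(\mathbf u)$. $\square$

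*Proof* (**Theorem 3**) Condition (3) implies $1/\rho_*\le N$, $r/n\le2\eta^2$ and $1/N\le\eta^2$.

*Step 1: truncation and the observed information.* By (F3) and (11), we can choose $R=C(\sqrt d+\log N)$ so that all $\|\boldsymbol\mu_k\|\le R$ and

$$
\mathbb E\{(1+\|\mathbf x\|^2/R^2)I(\|\mathbf x\|>R)\}\le N^{-10}.
$$

For any $\bar u$, we have $|u_j(\mathbf x)-u_k(\mathbf x)|\le C(R+\|\mathbf x\|)\max_l\|u_l-\bar u\|_l$. Theorem 2 therefore gives, with $h=C\Lambda R^2/\rho_*$,

$$
\max_{j,k}\psi_t\{u_j(\mathbf x)-u_k(\mathbf x)\}\le\tfrac14h\,(1+\|\mathbf x\|^2/R^2)\,\mathbf M_t(\mathbf u).
$$

Take $\tau=C_1\eta$, with $C_1$ large enough that $\tau^2\ge100h\log N/n$. For small $c$ in (3), we have $\tau\le1/2$ and so $h\le n$.

The last two displays and $\mathbf M\le(N/n)\mathbf M^a$ show that conditioning $\mathbf x$ on $\|\mathbf x\|\le R$ changes every $\mathbf M_t(\mathbf u)$ and $\mathbf M^a(\mathbf u)$ by a factor $1\pm N^{-8}$. All $N$ covariates lie in this ball except with probability at most $N^{-9}$. From now on we use the conditioned law, leaving $\mathbf D_t$ unchanged. Then $\mathbf D_t\le C\Lambda\mathbf M_t$ still holds, and

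$$
\max_{j,k}\psi_t\{u_j(\mathbf x)-u_k(\mathbf x)\}\le h\,\mathbf M_t(\mathbf u),\qquad 0<t\le\infty. \tag{13}
$$

The matrix $\mathbf J$ is a sum of $N$ independent positive semidefinite matrices. By (13), each is at most $h\mathbf M\le(h/n)\mathbb E\mathbf J$. The matrix Chernoff inequality (Tropp, 2012) gives

$$
(1-\tau)N\mathbf M^a\le\mathbf J\le(1+\tau)N\mathbf M^a, \tag{14}
$$

except with probability at most $2r\exp\{-\tau^2n/(3h)\}\le N^{-2}$. In particular, $\mathbf J\ge n\mathbf M/2$.

*Step 2: the linear term.* Condition on $\mathcal S$ and covariates satisfying (14). The retained responses are then independent, with probabilities $p^a_{ik}=p^a_k(\mathbf x_i,\boldsymbol\theta)$. Put

$$
Z_{ik}(\mathbf u)=u_k(\mathbf x_i)-\sum_lp^a_{il}u_l(\mathbf x_i).
$$

Then $\nabla\ell(\boldsymbol\theta)=\sum_{i\in\mathcal S}Z_{iy_i}$, and (13) gives $Z_{ik}^{\mathrm T}\mathbf J^{-1}Z_{ik}\le2h/n$.

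Thus $z_{ik}:=Z_{ik}(\boldsymbol\xi)=\sum_{i'\in\mathcal S}Z_{ik}^{\mathrm T}\mathbf J^{-1}Z_{i'y_{i'}}$ is a sum of independent centered terms. Each term is bounded by $2h/n$, and the total variance is at most $2h/n$. Also $\mathbb E\mathbf J(\boldsymbol\xi)=r$. Bernstein's inequality, a union bound over at most $N^2$ pairs, and Markov's inequality give

$$
\max_{i,k}|z_{ik}|\le\tau,\qquad \mathbf J(\boldsymbol\xi)=\sum_{i\in\mathcal S}\sum_kp^a_{ik}z_{ik}^2\le4r/\epsilon, \tag{15}
$$

except with probability at most $N^{-2}+\epsilon/4$.

*Step 3: replacing the responses.* We construct a positive table with the observed sufficient statistics, as in the existence criterion of Haberman (1974). Let $q_{ik}=p^a_{ik}(1+z_{ik})$. By (15), each $q_i$ is a strictly positive probability vector. For every $\mathbf u$,

$$
\sum_{i\in\mathcal S}\sum_kq_{ik}Z_{ik}(\mathbf u)=\mathbf J(\boldsymbol\xi,\mathbf u)=\sum_{i\in\mathcal S}Z_{iy_i}(\mathbf u).
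$$

Consequently,

$$
\ell(\boldsymbol\theta+\mathbf u)-\ell(\boldsymbol\theta)=Q(\mathbf 0)-Q(\mathbf u),\qquad Q(\mathbf u)=\sum_{i\in\mathcal S}\mathrm{KL}\{q_i\,\|\,p^a(\mathbf x_i,\boldsymbol\theta+\mathbf u)\}.
$$

Since all $q_{ik}>0$ and $\mathbf J$ is nonsingular, $Q$ is strictly convex and tends to infinity with $\|\mathbf u\|$. Hence $\hat{\boldsymbol\theta}$ exists and is unique. Write $\hat{\boldsymbol\theta}=\boldsymbol\theta+\boldsymbol\xi+\boldsymbol\delta$.

Let $e_{ik}=z_{ik}-\log(1+z_{ik})\in[0,z_{ik}^2]$. The $i$th term of $Q(\boldsymbol\xi+\mathbf u)$ equals $\log\mathbb E_{q_i}\exp(T-\mathbb E_{q_i}T)$, where $T_k=u_k(\mathbf x_i)+e_{ik}$. Taking $\mathbf u=\mathbf 0$ and using $e^s\le1+s+s^2$ for $|s|\le1$,

$$
0\le Q(\boldsymbol\xi+\boldsymbol\delta)\le Q(\boldsymbol\xi)\le\sum_{i,k}q_{ik}e_{ik}^2\le2\tau^2\mathbf J(\boldsymbol\xi). \tag{16}
$$

A Taylor expansion gives $Q(\mathbf 0)=\{1+O(\tau)\}\mathbf J(\boldsymbol\xi)/2$. This proves the assertion on the likelihood ratio.

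Every centered variable $T$ satisfies $\log\mathbb Ee^T\ge c\,\mathbb E\psi_1(T)$. To see this, put $A=\mathbb E\psi_1(T)$. The inequality $e^s-1-s\ge\psi_1(s)/4$ gives $\mathbb Ee^T\ge1+A/4$, which suffices when $A\le8$. When $A>8$, use $\mathbb Ee^T\ge e^{\mathbb ET_+}-1\ge e^{A/4}-1$.

Apply this to the terms of $Q(\boldsymbol\xi+\boldsymbol\delta)$. Using (16) to remove the $e_{ik}$, together with $q_{ik}\ge p^a_{ik}/2$ and $\psi_\tau\le\psi_1$, we obtain

$$
\sum_{i\in\mathcal S}\min_z\sum_kp^a_{ik}\psi_\tau\{\delta_k(\mathbf x_i)-z\}\le C\tau^2r/\epsilon.
$$

Write $p_{ik}=p_k(\mathbf x_i,\boldsymbol\theta)$ and $W_i=I(i\in\mathcal S)(n/N)/\sum_ka_k(\mathbf x_i)p_{ik}$. Then $0\le W_i\le1$, $\mathbb E(W_i\mid\mathbf x_i)=n/N$ and $p^a_{ik}\ge W_ip_{ik}$. The function

$$
\hat{\mathbf M}_\tau(\mathbf u)=\frac1{2n}\sum_{i=1}^NW_i\sum_{j,k}p_{ij}p_{ik}\psi_\tau\{u_j(\mathbf x_i)-u_k(\mathbf x_i)\}
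$$

therefore has unconditional mean $\mathbf M_\tau(\mathbf u)$ and satisfies

$$
\hat{\mathbf M}_\tau(\boldsymbol\delta)\le C\tau^2r/(\epsilon n). \tag{17}
$$

*Step 4: from the sample to the population.* We combine contraction with small leverages, as Cohen and Peng (2015) did for $\ell_1$ embeddings. This step does not condition on the data. Put $\gamma=C_2\tau^2r/(\epsilon^2n)$ and $\mathcal K=\{\mathbf u:\mathbf M_\tau(\mathbf u)\le\gamma\}$. We choose $C_2$ large and then $c$ in (3) small. In particular, $\gamma\le\tau^2$.

Given $\mathbf x_i$, draw two new labels $j_i,k_i$ independently from (1). Let $U_i(\mathbf u)=u_{j_i}(\mathbf x_i)-u_{k_i}(\mathbf x_i)$, so that $\mathbb E(U_iU_i^{\mathrm T})=2\mathbf M$ and $U_i^{\mathrm T}\mathbf M^{-1}U_i\le h$. With independent random signs $\varepsilon_i$, define

$$
\boldsymbol\zeta=n^{-1}\mathbf M^{-1}\sum_i\varepsilon_iW_iU_i .
$$

Symmetrization, Jensen's inequality over the new labels, and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

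$$
\mathbb E\sup_{\mathcal K}(\mathbf M_\tau-\hat{\mathbf M}_\tau)\le C\tau\,\mathbb E\sup_{\mathbf u\in\mathcal K}\mathbf M(\boldsymbol\zeta,\mathbf u). \tag{18}
$$

Since $\mathbb E(W_i^2\mid\mathbf x_i)\le n/N$, we have $\mathbb E\mathbf M(\boldsymbol\zeta)\le2r/n$.

Let $U$ be an independent copy of $U_1$, and let $\mathbb E'$ average over $U$ only. Given $U$, the variable $U(\boldsymbol\zeta)$ is a sum of independent centered terms bounded by $h/n$, with total variance at most $2h/n$. Bernstein's inequality gives $\mathbb P\{|U(\boldsymbol\zeta)|>\tau\}\le N^{-10}$. As $|U(\boldsymbol\zeta)|\le N$, the variable

$$
\Gamma=\mathbb E'[U(\boldsymbol\zeta)^2I\{|U(\boldsymbol\zeta)|>\tau\}]
$$

has $\mathbb E\Gamma\le N^{-8}$.

For $\mathbf u\in\mathcal K$, (13) gives $|U(\mathbf u)|\le\tau+h\gamma/\tau\le2N\tau$. Hence $\mathbb E'U(\mathbf u)^2\le2N\,\mathbb E'\psi_\tau\{U(\mathbf u)\}\le4N\gamma$.

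Now split $2\mathbf M(\boldsymbol\zeta,\mathbf u)=\mathbb E'\{U(\boldsymbol\zeta)U(\mathbf u)\}$ into three parts.

* Where $|U(\mathbf u)|\le\tau$, the contribution is at most $2\{\gamma\mathbf M(\boldsymbol\zeta)\}^{1/2}$.
* Where $|U(\boldsymbol\zeta)|\le\tau<|U(\mathbf u)|$, it is at most $\mathbb E'\psi_\tau\{U(\mathbf u)\}\le2\gamma$.
* Where both exceed $\tau$ in absolute value, it is at most $(4N\gamma\Gamma)^{1/2}$.

Thus (18) is at most $C\tau\{(\gamma r/n)^{1/2}+\gamma\}\le\epsilon\gamma/8$. By Markov's inequality, with probability at least $1-\epsilon/4$ we have $\hat{\mathbf M}_\tau\ge\gamma/2$ wherever $\mathbf M_\tau=\gamma$. By convexity, the same holds wherever $\mathbf M_\tau\ge\gamma$. For large $C_2$, (17) then forces $\mathbf M_\tau(\boldsymbol\delta)<\gamma$.

Since $\psi_1\le\psi_\tau/\tau$, Theorem 2 gives $\mathbf D_1(\boldsymbol\delta)\le C\Lambda\gamma/\tau$, which is the second bound in (4). The first follows from $\mathbf D_1(\boldsymbol\xi+\boldsymbol\delta)\le2\mathbf D(\boldsymbol\xi)+2\mathbf D_1(\boldsymbol\delta)$, $\mathbf D(\boldsymbol\xi)\le C\Lambda\mathbf J(\boldsymbol\xi)/n$ and (15). The failure probabilities sum to less than $\epsilon$. $\square$

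*Proof* (**Theorem 4**) (a) Step 1 of the preceding proof, with $a_k=1$ and $n=N$, does not involve the responses. It gives $c\mathbf M\le\mathbf M_N\le C\mathbf M$. Chernoff's inequality gives $\rho_k/2\le\hat\rho_k\le2\rho_k$ for all $k$. These statements fail with probability $O(N^{-2})$.

Let $\hat{\mathbf D}(\mathbf u)=\min_{\bar u}\sum_k\hat\rho_k\|u_k-\bar u\|^2$, using the Euclidean norm of the coefficients. The preconditioning operation in Algorithm 1 applies $\hat{\mathbf D}^{-1}$. By (11), $\|\boldsymbol\mu_k\|\le C\log N$, so $\hat{\mathbf D}$ and $\mathbf D$ agree within a factor $C\log^2N$. By Theorem 2, the condition number of $\mathbf M_N$ relative to $\hat{\mathbf D}$ is at most $C\Lambda\log^6N$.

Each solve therefore needs $O\{\Lambda^{1/2}\log^4(N/\epsilon)\}$ conjugate gradient iterations. An iteration costs $O(NKd)$ operations, because $\mathrm{diag}(p)-pp^{\mathrm T}$ can be applied to a vector in $O(K)$ operations. There are $m$ solves, and step (3) costs $O(mNKd)$. This proves the operation count.

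With exact solves, the Johnson–Lindenstrauss lemma for random signs (Achlioptas, 2003) preserves all $N$ norms $\|\mathbf M_N^{-1}\mathbf g_i\|$ within $1\pm\epsilon/2$, except with probability $N^{-2}$. A relative solve error $\epsilon'$ changes $\mathbf g_i^{\mathrm T}\mathbf w_l$ by at most

$$
\epsilon'\{r\,\mathrm{cond}(\mathbf M_N)\}^{1/2}\,\|\mathbf M_N^{-1}\mathbf g_i\|.
$$

In baseline coordinates, the eigenvalues of $\hat{\mathbf D}$ lie in $[c\rho_*/K,1]$, so $\mathrm{cond}(\mathbf M_N)\le N^C$. The accuracy in step (2) is therefore sufficient.

(b) Since $\sum_ks_k=0$, the definition of $\mathbf D$ gives $(b^\circ)^2=\mathbf g^{\mathrm T}\mathbf D^{-1}\mathbf g$. For $\mathbf A\in\{\mathbf D,\mathbf M\}$, let $b_{\mathbf A}^2=\mathbf g^{\mathrm T}\mathbf M^{-1}\mathbf A\mathbf M^{-1}\mathbf g$. As in Yao and Wang (2019), the Cauchy–Schwarz inequality gives

$$
\mathrm{tr}(\mathbf A\mathbf V_b)=\mathbb Eb\cdot\mathbb E(b_{\mathbf A}^2/b)\ge(\mathbb Eb_{\mathbf A})^2,
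$$

with equality at $b=b_{\mathbf A}$. If $\lambda\le b_{\mathbf A}/b^\circ\le\lambda'$ everywhere, then $\mathrm{tr}(\mathbf A\mathbf V_{b^\circ})\le(\lambda'/\lambda)(\mathbb Eb_{\mathbf A})^2$. By Theorems 1 and 2, the condition number of $\mathbf M$ relative to $\mathbf D$ is at most $\chi$. So we can take $\lambda'/\lambda=\chi$ for $\mathbf A=\mathbf D$, and $\lambda'/\lambda=\chi^{1/2}$ for $\mathbf A=\mathbf M$. $\square$
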